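\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}

\title{Model volume and minimax regret in logistic regression\\ for arbitrary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Minimum description length measures the complexity of a model by its minimax regret, and this regret is usually replaced by the logarithm of the volume of the model in the Fisher metric. The replacement rests on an expansion for fixed dimension and growing sample size. We prove that in logistic regression no such limit is needed. For every $n\times d$ design of rank $d$, with no bound on the covariates or the coefficients, (i) the minimax regret equals the log volume up to $4.3d$, and (ii) Bayesian prediction with Jeffreys' prior is minimax up to $8d$. An error of order $d$ in (i) is unavoidable. Both statements extend to ridge penalties and to coefficients in a ball, once a ridge term is added to the Fisher information. With a ridge penalty the error is of the order of the effective number of parameters, so that $d$ may exceed $n$. The lower bound on the regret is false for general subsets of the model and cannot be obtained locally. We obtain it from a randomised estimator whose score is exactly symmetric, combined with a dilation of the parameter space.
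\end{abstract}

\section{Introduction}\noindent
When regression models are compared, we need to know how much of a good fit is due to the flexibility of the model alone. Counting parameters does not settle this. For instance, a logistic regression with a single covariate and $n$ observations can have a complexity of $\frac12\log n$ or of $\log n$, depending on the values of the covariate. Complexity here means minimax regret: the smallest excess log loss over the best fitting parameter that a predictor can guarantee for all label sequences \citep{Shtarkov87}. It is the penalty in minimum description length \citep[MDL,][]{Grunwald07}, and it is the value of the online prediction game in which the covariates are known in advance.

The minimax regret is defined through a sum of $2^n$ maximised likelihoods. Its standard approximation is the log volume of the model in the Fisher metric \citep{Rissanen96}, and the corresponding predictor is the Bayes mixture with Jeffreys' prior \citep{Clarke94,Takeuchi24}. The theory behind both concerns a fixed model, usually with a compact parameter set, and a sample size that tends to infinity. Outside this setting there are reasons for doubt. The approximation can put nested models in the wrong order \citep{Navarro04}, Jeffreys' prior can be badly biased in high-dimensional models \citep{Abbott23}, and even the finiteness of the two quantities is a delicate matter in exponential families \citep{Grunwald09}.

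For logistic regression, earlier results are of two kinds. The first kind concerns the worst design. With bounded covariates and coefficients the regret is of order $d\log n$ at most \citep{Kakade04,Foster18,Shamir20}, and when the design is known in advance the bounds on the norms can be removed \citep{Drmota24,Qian24}; see \citet{Chardon26} for related finite-sample work on the likelihood ratio. Such bounds do not tell us the regret of the design at hand. The second kind gives precise expansions for regular designs, with $d$ fixed or small compared to $n$ \citep{Jacquet21,Jacquet22}. Closest to our work is \citet{Dowty14}, who proved that the volume of a logistic model is finite for every design and proposed it as a penalty for model selection, on the basis of the asymptotic formula. To our knowledge it has remained open what the minimax regret of an arbitrary design is, and whether the volume describes it. Characterisations of this generality are known for Gaussian location models, where the regret is given by intrinsic volumes \citep{Mourtada23}, but there the Fisher metric is constant.

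Our contribution is to answer both questions up to an additive term of order $d$. We prove that for every design the minimax regret, the regret of Jeffreys' mixture and the log volume differ by at most a universal constant times $d$. There is no condition on $n/d$, on the conditioning of the design, on leverage, or on separation of the data. The proof uses no Laplace approximation. Instead we compute the exact densities of two randomly perturbed estimators, by the change of variables familiar from objective perturbation \citep{Chaudhuri11}, and compare them to Jeffreys' density.

Section \ref{sec:setting} defines regret and volume and explains why they need not agree. Section \ref{sec:main} contains the main theorem and the two inequalities behind it. In Section \ref{sec:high} we treat models with more parameters than observations and models with bounded coefficients. Section \ref{sec:examples} gives examples, which also show that the error term has the right order. All proofs of the general results are in the appendices.

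\section{Regret and volume in the logistic model}\label{sec:setting}\noindent
Let $X$ be a fixed $n\times d$ matrix with rows $x_1^\top,\ldots,x_n^\top$. An intercept is a column of $X$, and binomial counts correspond to repeated rows. We write
\[
\psi(t)=\log(1+e^t),\qquad \sigma(t)=\psi'(t),\qquad w(t)=\psi''(t)=\sigma(t)\sigma(-t)=\frac{1}{4\cosh^2(t/2)}.
\]
For $\beta\in\R^d$ and $\eta=X\beta$, the probability of the labels $y\in\{0,1\}^n$ and the Fisher information are
\[
p_\beta(y)=\exp\sum_{i=1}^n\big(y_i\eta_i-\psi(\eta_i)\big),\qquad F(\beta)=\sum_{i=1}^n w(\eta_i)\,x_ix_i^\top .
\]
Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

\subsection{Minimax regret}\noindent
A sequential predictor that knows $X$ is the same as a distribution $q$ on $\{0,1\}^n$, and its cumulative log loss is $-\log q(y)$. For a ridge parameter $\alpha\ge0$ we compare it to the best penalised fit,
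\[
R_\alpha(q)=\max_y\,\log\frac{\hat p_\alpha(y)}{q(y)},\qquad \hat p_\alpha(y)=\sup_{\beta\in\R^d}p_\beta(y)\,e^{-\alpha\|\beta\|^2/2}.
\]
The case $\alpha=0$ is the ordinary regret against all of $\R^d$. Since $q$ sums to one, the regret is smallest for $q$ proportional to $\hat p_\alpha$, which is the normalised maximum likelihood distribution. Hence
\[
\min_q R_\alpha(q)=\log S_\alpha,\qquad S_\alpha=\sum_{y\in\{0,1\}^n}\hat p_\alpha(y).
\]

\subsection{Volume and Jeffreys' mixture}\noindent
We define the volume element and the normalised volume by
\[
j_\alpha(\beta)=\det\big(F(\beta)+\alpha I\big)^{1/2},\qquad
V_\alpha=(2\pi)^{-d/2}\int_{\R^d}j_\alpha(\beta)\,e^{-\alpha\|\beta\|^2/2}\,d\beta .
\]
Whenever $\alpha=0$ we assume that $X$ has rank $d$. This costs nothing, because redundant columns can be dropped. Then
\[
\log V_0=\frac d2\log\frac{n}{2\pi}+\log\int\det\big(F(\beta)/n\big)^{1/2}d\beta
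\]
is the usual MDL penalty. It is finite \citep{Dowty14}. Indeed, let $X_B$ consist of the rows with index in $B$. The Cauchy--Binet formula gives $j_0\le\sum_{|B|=d}|\det X_B|\prod_{i\in B}w(\eta_i)^{1/2}$, and $\int w^{1/2}=\pi$, so that
\begin{equation}\label{eq:dowty}
V_0\le(\pi/2)^{d/2}\binom nd .
\end{equation}
Jeffreys' mixture is $q_\alpha(y)=M_\alpha(y)/V_\alpha$, where
\[
M_\alpha(y)=(2\pi)^{-d/2}\int_{\R^d}p_\beta(y)\,j_\alpha(\beta)\,e^{-\alpha\|\beta\|^2/2}\,d\beta .
\]

\subsection{Why a local argument is not enough}\label{sec:local}\noindent
The volume is commonly read as a count of the distributions that the data can distinguish \citep{Bala97}. At a fixed sample size this reading can be wrong, even for one-parameter logistic families. Take $\eta_i=2^i\beta-\log n$ for $i=1,\ldots,n$ and restrict to $\beta\le0$. This is a half-line in a model with an intercept and one covariate. All success probabilities are at most $1/n$, so the maximised likelihoods sum to at most $(1+1/n)^n\le e$. However, on the interval $[-2^{-i},-2^{-i-1}]$ the Fisher information is at least $4^i/(4en)$. Adding these intervals shows that the Fisher length of the half-line is at least $\frac14\sqrt{n/e}$.

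So a part of the model can have regret at most $1$ and a volume as large as we like. A lower bound on the regret in terms of the volume has to use the model as a whole.

\section{The volume determines the regret}\label{sec:main}\noindent
For the full model the discrepancy of Section \ref{sec:local} does not occur.

\begin{theorem}\label{thm:main}
Let $X$ be any $n\times d$ matrix and $\alpha\ge0$, with $X$ of rank $d$ if $\alpha=0$. Then
\[
\log V_\alpha-4.3\,d\;\le\;\log S_\alpha\;\le\;R_\alpha(q_\alpha)\;\le\;\log V_\alpha+3.7\,d .
\]
In particular, the regret of Jeffreys' mixture exceeds the minimax regret of the same design by at most $8d$.
\end{theorem}

The middle inequality holds because $\log S_\alpha$ is the smallest possible regret. The outer inequalities are Propositions \ref{prop:upper} and \ref{prop:lower} below, since $\log(3e^2\sqrt\pi)<3.7$ and $\log 72<4.3$.

\subsection{The regret of Jeffreys' mixture}\noindent
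The Laplace approximation suggests that $M_\alpha(y)\approx\hat p_\alpha(y)$. It is not available here. The maximiser may lie at infinity, and an observation that adds almost nothing to the curvature at the maximiser may dominate it a short distance away. Still, one half of the approximation always holds.

\begin{proposition}\label{prop:upper}
Under the conditions of Theorem \ref{thm:main}, for every $y\in\{0,1\}^n$,
\[
M_\alpha(y)\ge(3e^2\sqrt\pi)^{-d}\,\hat p_\alpha(y).
\]
\end{proposition}

The proof is in Appendix \ref{app:upper}. We write the logistic loss as an average of random convex losses. At any given point such a loss has curvature of order one with probability $w$, and is linear otherwise. The minimiser of the random objective has a density of at most $(3/\sqrt2)^dj_\alpha$, and on average it loses at most $2d$ in the true objective. Hence Jeffreys' prior must put enough mass on parameters that fit well.

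\subsection{A lower bound for every predictor}\noindent
The other direction says that no predictor can do much better than the volume indicates.

\begin{proposition}\label{prop:lower}
Under the conditions of Theorem \ref{thm:main}, $S_\alpha\ge72^{-d}\,V_\alpha$.
\end{proposition}

The proof is in Appendix \ref{app:lower}, and we describe the idea for $\alpha=0$. If a randomised estimator has density $k(\beta\mid y)$, then
\[
S_0\ge\int\sum_y p_\beta(y)\,k(\beta\mid y)\,d\beta .
\]
The integrand is the density of the estimator at the parameter that generated the data. For continuous data and the maximum likelihood estimator, this is a classical way to compute the normalising constant \citep{Rissanen00}. We therefore need to bound from below the density of a score at its centre, and there is no central limit theorem to help.

We use symmetry in its place. If each observation is kept with probability $|y_i-\sigma(\eta_i)|$, then the labels that are kept are fair coin flips, a fact that underlies local case-control sampling \citep{Fithian14}. We build this thinning into a monotone estimating equation, simultaneously for all $\beta$. The resulting score is an exact mixture of centred Gaussian vectors, and we obtain a bound of the form $8^{-d}j_\alpha(3\beta)^2/j_\alpha(\beta)$. At a given point this may be far smaller than $j_\alpha(\beta)$. After integration the loss is only exponential in $d$, because $\beta\mapsto3\beta$ maps the model onto itself. This is the step that fails for the half-line of Section \ref{sec:local}.

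\section{Regret in high dimensions}\label{sec:high}\noindent
The minimax regret never exceeds $n\log2$, so an error of order $d$ is too large when $d>n$. In that case the coefficients have to be restricted, either by a penalty or by a constraint.

\subsection{The effective number of parameters}\noindent
Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $X^\top X$. The effective number of parameters of ridge regression is
\[
\df(\alpha)=\sum_{k=1}^d\frac{\lambda_k}{\lambda_k+\alpha}\le\min\{n,d\}.
\]
It can take the place of $d$ in the error term.

\begin{theorem}\label{thm:df}
For every $n\times d$ matrix $X$ and every $\alpha>0$,
\[
\log V_\alpha-9.1\df(\alpha)\le\log S_\alpha\le R_\alpha(q_\alpha)\le\log V_\alpha+7.4\df(\alpha).
\]
\end{theorem}

The proof is in Appendix \ref{app:high}. All terms depend on $X$ only through $K=XX^\top/\alpha$. In particular,
\[
V_\alpha=\E\det\big(I+W(\eta)K\big)^{1/2},\qquad \eta\sim N(0,K),
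\]
where $W(\eta)$ is diagonal with entries $w(\eta_i)$. The theorem therefore applies to kernel logistic regression with any kernel matrix.

\subsection{Bounded coefficients}\noindent
In online learning the comparison is often with the ball $\|\beta\|\le\rho$. The regret and its minimax value $\log S^{\rho}$ are then given by
\[
R^{\rho}(q)=\max_y\max_{\|\beta\|\le\rho}\log\frac{p_\beta(y)}{q(y)},\qquad S^{\rho}=\sum_y\max_{\|\beta\|\le\rho}p_\beta(y).
\]
The Fisher volume of the ball cannot be the answer, since it tends to zero with $\rho$ while $S^\rho\ge1$. The ridge term in the determinant repairs this.

\begin{theorem}\label{thm:ball}
For every $n\times d$ matrix $X$ and every $\rho>0$, with $\alpha=d/\rho^2$,
\[
\log V_\alpha-5.7\,d\le\log S^\rho\le R^\rho(q_\alpha)\le\log V_\alpha+4.2\,d .
\]
\end{theorem}

The proof is also in Appendix \ref{app:high}.

\section{Examples}\label{sec:examples}\noindent
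The volume is much easier to manipulate than the sum $S_\alpha$. We illustrate this for $\alpha=0$.

\subsection{Consequences for the minimax regret}\noindent
Suppose first that $d=1$, and let $N_k$ be the number of observations with $2^k\le|x_i|<2^{k+1}$. Then $j_0(\beta)\le\sum_k2^{k+1}(N_kw(2^k\beta))^{1/2}$ for all $\beta$, while $j_0(\beta)\ge2^k(N_kw(2))^{1/2}$ for $2^{-k-1}<|\beta|\le2^{-k}$. Integrating and applying Theorem \ref{thm:main} gives
\[
\log S_0=\log\sum_{k\in\mathbb Z}\sqrt{N_k}+O(1),
\]
with a universal constant. The regret is $\frac12\log n$ if all covariates have the same order of magnitude, and $\log n$ if all have different orders.

Next, let $d$ be arbitrary and repeat every row $m$ times. This multiplies $V_0$ by $m^{d/2}$. So the minimax regret increases by $\frac d2\log m$, up to an error of $8d$, for every design and every $m$. Similarly, suppose each row is multiplied by its own factor in $[1,c]$. The new Fisher information lies between $F(c\beta)$ and $c^2F(\beta)$, so the minimax regret changes by at most $d\log c+8d$.

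Finally, (\ref{eq:dowty}) gives $R_0(q_0)\le\log\binom nd+4d$. Thus Jeffreys' prior, which has no tuning parameter, also attains the known rate for the worst design.

\subsection{The size of the error term}\noindent
Both $S_0$ and $V_0$ are multiplicative over the blocks of a block diagonal design. For $X=I_d$ we have $S_0=2^d$ and $V_0=(\pi/2)^{d/2}$, so that $\log S_0-\log V_0\approx0.47d$.

For the opposite sign, take one covariate with values $c,c^2,\ldots,c^m$ and let $c\to\infty$. The functions $c^iw(c^i\beta)^{1/2}$ each have integral $\pi$ and become concentrated on disjoint sets, so $V_0\to m\sqrt{\pi/2}$. Order the labels by decreasing covariate, and let $t$ be the length of the initial run of equal labels. The maximised likelihood tends to $2^{t-m}$, since this run can be fitted perfectly and the remaining labels then have probability $\frac12$ at best. There are $2^{m-t}$ sequences for each $t<m$ and two for $t=m$, so $S_0\to m+1$. With $d$ such blocks and $m$ large, $\log S_0-\log V_0$ approaches $-\frac d2\log(\pi/2)\approx-0.23d$. Hence neither error term in Theorem \ref{thm:main} can be replaced by $o(d)$.

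\section{Conclusion and discussion}\noindent
We asked what the minimax regret of logistic regression is for a given design. The answer is the log volume of the model, up to a constant per parameter, and Jeffreys' mixture attains it to the same accuracy. This gives the volume penalty a justification at every sample size, including designs where the data are often separable and the posterior is far from Gaussian. With a ridge term in the determinant the same holds for penalised and for bounded coefficients.

The result has limits. The constants have not been optimised, and the comparison is informative only when the regret is large relative to $d$, or to $\df(\alpha)$. The predictor needs the design in advance, and we have not given an efficient algorithm for the mixture. We have also considered only the regret for the worst labels. Our upper bound carries over to the expected regret under the model, but we do not know whether the lower bound does. That would be a finite-sample version of the theorem of \citet{Clarke94}.

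\appendix
\section*{Appendix}

\section{Determinants and densities}\label{app:tools}\noindent
For $\alpha>0$, replacing $X$ by $X/\sqrt\alpha$ and $\beta$ by $\sqrt\alpha\,\beta$ turns $\hat p_\alpha$, $S_\alpha$, $V_\alpha$, $M_\alpha$ and $\df(\alpha)$ into the same quantities with $\alpha=1$. We therefore work with $\alpha=1$ unless stated otherwise, and write $j=j_1$. Let $Z\sim N(0,I_d)$ have density $\varphi$. Then $V_1=\int j\varphi$ and $M_1(y)=\int p_\beta(y)j(\beta)\varphi(\beta)\,d\beta$.

\begin{lemma}[Random determinants]\label{lem:det}
For $\xi\in[0,\infty)^n$ let $\Delta(\xi)=\det(I+\sum_i\xi_ix_ix_i^\top)$. If the $\xi_i$ are independent and integrable, then $\E\Delta(\xi)=\Delta(\E\xi)$ and
\[
\Delta\big((\E\sqrt\xi)^2\big)^{1/2}\le\E\,\Delta(\xi)^{1/2}\le\Delta(\E\xi)^{1/2},
\]
where the operations on $\xi$ are coordinatewise.
\end{lemma}
\begin{proof}
Expansion in principal minors gives $\Delta(\xi)=\sum_Bc_B\prod_{i\in B}\xi_i$, where $B$ runs over the subsets of $\{1,\ldots,n\}$, $c_\emptyset=1$ and $c_B=\det(X_BX_B^\top)\ge0$. Independence gives the identity, and Jensen's inequality gives the upper bound. For the lower bound, note that $\Delta(\xi)^{1/2}$ is the Euclidean norm of the vector with entries $\sqrt{c_B}\prod_{i\in B}\sqrt{\xi_i}$. The expected norm is at least the norm of the expectation.
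\end{proof}

\begin{lemma}[Density of a perturbed estimator]\label{lem:density}
Let $\gamma_1,\ldots,\gamma_n:\R\to\R$ be nondecreasing, Lipschitz, and continuously differentiable outside a finite set, on which we put $\gamma_i'=0$. Then
\[
\Gamma(\beta)=\beta+\sum_ix_i\gamma_i(x_i^\top\beta)
\]
is a bijection of $\R^d$ with $\|\Gamma(\beta)-\Gamma(\beta')\|\ge\|\beta-\beta'\|$, and $\Gamma^{-1}(Z)$ has density
\[
\varphi(\Gamma(\beta))\,\det\Big(I+\sum_i\gamma_i'(x_i^\top\beta)\,x_ix_i^\top\Big).
\]
\end{lemma}
\begin{proof}
The map $\Gamma$ is the gradient of a $1$-strongly convex function, which gives the first two claims. It is also Lipschitz, and outside finitely many hyperplanes its Jacobian matrix is the one displayed. The change of variables formula for bi-Lipschitz maps gives the density.
\end{proof}

If the $\gamma_i$ are random and independent of $Z$, the density of $\Gamma^{-1}(Z)$ is the expectation of this expression. We also need the following published bound, which sharpens a theorem of \citet{Rudelson15}.

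\begin{lemma}[\citealp{Livshyts16}]\label{lem:lpp}
Let $\zeta\in\R^N$ have independent coordinates, each with a density bounded by $1$. Then the orthogonal projection of $\zeta$ on any $d$-dimensional subspace has a density bounded by $2^{d/2}$.
\end{lemma}

Consequently, if $Q$ is a $d\times N$ matrix of rank $d$, the density of $Q\zeta$ is at most $2^{d/2}\det(QQ^\top)^{-1/2}$. This follows because $(QQ^\top)^{-1/2}Q$ has orthonormal rows.

\section{Jeffreys' mixture is close to the best fit (Proposition \ref{prop:upper})}\label{app:upper}\noindent
For later use we allow fractional labels $y\in[0,1]^n$ and a fixed offset $o\in\R^n$. So in this appendix $\eta=X\beta+o$, and $p_\beta(y)$, $F(\beta)$ and $j(\beta)$ are defined from $\eta$ by the same formulas as before.

For $u\in(0,1)$ and $t\in\R$ put
\[
z(u,t)=\frac{\sigma(t)-u}{w(t)},\qquad g(u,t)=\min\Big\{1,\max\big\{0,\tfrac12+z(u,t)\big\}\Big\}.
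\]
We call the pair $(u,t)$ active if $|z(u,t)|<\frac12$.

\begin{lemma}[Smoothed labels]\label{lem:g}
\begin{itemize}
\item[(a)] The function $g(u,\cdot)$ is nondecreasing, Lipschitz, and smooth except at two points. At active pairs $\frac12\le\partial_tg\le\frac32$ and $\partial_ug=-1/w(t)$. Both derivatives vanish where $|z|>\frac12$.
\item[(b)] Let $U$ be uniform on $(0,1)$. Then $(U,t)$ is active with probability $w(t)$, and given this event $g(U,t)$ is uniform on $(0,1)$. Moreover, $\E g(U,t)=\sigma(t)$ and $\E(\sigma(t)-g(U,t))_+\le w(t)$.
\end{itemize}
\end{lemma}
\begin{proof}
We have $z(u,t)=(1-u)(1+e^t)-u(1+e^{-t})$, which increases strictly in $t$ from $-\infty$ to $\infty$. From $w'=w(1-2\sigma)$ we get $\partial_tz=1-z(1-2\sigma)$, and this lies in $[\frac12,\frac32]$ when $|z|\le\frac12$. This gives (a).

For (b), the pair is active when $U\in(\sigma-w/2,\sigma+w/2)$, an interval inside $(0,1)$. On this interval $g$ decreases linearly in $U$ from $1$ to $0$. It equals $1$ to the left and $0$ to the right. So $\E g=(\sigma-w/2)+w/2=\sigma$. Finally $(\sigma-g)_+\le\sigma(1-g)$, which has mean $w$.
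\end{proof}

Let $\ell(u,t)=\psi(0)+\int_0^tg(u,s)\,ds$, so that $\E\ell(U,t)=\psi(t)$. Take $U_1,\ldots,U_n$ uniform on $(0,1)$, independent of each other and of $Z$. The objective and its random version are
\begin{align*}
L(\beta)&=\sum_i\big(\psi(\eta_i)-y_i\eta_i\big)+\tfrac12\|\beta\|^2,\\
\tilde L(\beta)&=\sum_i\big(\ell(U_i,\eta_i)-y_i\eta_i\big)+\tfrac12\|\beta\|^2-Z^\top\beta .
\end{align*}
Then $\E\tilde L(\beta)=L(\beta)$ for fixed $\beta$. The minimiser $\tilde\beta$ of $\tilde L$ is the unique solution of
\begin{equation}\label{eq:first}
\beta+\sum_ix_i\big(g(U_i,\eta_i)-y_i\big)=Z .
\end{equation}
Let $A=A(\beta)$ be the set of $i$ for which $(U_i,\eta_i)$ is active, and let
\[
H=I+\sum_{i\in A}\partial_tg(U_i,\eta_i)\,x_ix_i^\top,\qquad G=I+X_A^\top X_A .
\]
By Lemma \ref{lem:g}(a), $\frac12G\preceq H\preceq\frac32G$.

\begin{lemma}[Density of the minimiser]\label{lem:k}
The density $k$ of $\tilde\beta$ satisfies $k(\beta)\le(3/\sqrt2)^d\,j(\beta)$.
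\end{lemma}
\begin{proof}
Fix $\beta$ and write $g_i=g(U_i,\eta_i)$. By Lemma \ref{lem:density},
\[
k(\beta)=\E\big[\varphi\big(\beta+X^\top(g-y)\big)\det H\big]\le(3/2)^d\,\E\big[\varphi\big(\beta+X^\top(g-y)\big)\det G\big].
\]
Condition on $A$ and on $(g_i)_{i\notin A}$. Then $G$ is fixed, and $g_A=(g_i)_{i\in A}$ is uniform on a unit cube. The conditional mean of the factor $\varphi$ is the value at one point of the continuous density of $Z-X_A^\top g_A$. This vector is $Q\zeta$ with $\zeta=(Z,g_A)$ and $Q=(I,-X_A^\top)$, and $QQ^\top=G$. By Lemma \ref{lem:lpp} its density is at most $2^{d/2}(\det G)^{-1/2}$. Hence
\[
k(\beta)\le(3/\sqrt2)^d\,\E(\det G)^{1/2}.
\]
The indices belong to $A$ independently with probabilities $w(\eta_i)$, so the last expectation is at most $j(\beta)$ by Lemma \ref{lem:det}.
\end{proof}

The next lemma bounds the optimism of $\tilde\beta$ by a trace, as in the theory of degrees of freedom \citep{Stein81,Efron04}.

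\begin{lemma}[Loss of the minimiser]\label{lem:loss}
We have $\E L(\tilde\beta)\le\min L+2d$.
\end{lemma}
\begin{proof}
By (\ref{eq:first}), $\|\tilde\beta\|\le\|Z\|+\sum_i\|x_i\|$, so all expectations below are finite. Let $\tilde\eta=X\tilde\beta+o$. Since $\E\tilde L(\tilde\beta)\le\min_\beta\E\tilde L(\beta)=\min L$, we have
\begin{equation}\label{eq:optimism}
\E L(\tilde\beta)-\min L\le\E\,Z^\top\tilde\beta+\sum_i\E\big[\psi(\tilde\eta_i)-\ell(U_i,\tilde\eta_i)\big].
\end{equation}

We first differentiate $\tilde\beta$. By the inequality in Lemma \ref{lem:density}, it is $1$-Lipschitz in $Z$. For fixed $Z$ the same inequality shows that it is Lipschitz in $(U_1,\ldots,U_n)$, because $\tilde\eta$ stays in a bounded set, on which $g$ is uniformly Lipschitz in $u$. Almost surely $|z(U_i,\tilde\eta_i)|\ne\frac12$ for all $i$. For $x_i\neq0$ this holds because $\tilde\beta$ has a density given the $U$'s, and for $x_i=0$ because $U_i$ has a density. The implicit function theorem applied to (\ref{eq:first}) then gives, almost surely,
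\begin{equation}\label{eq:derivatives}
\frac{\partial\tilde\beta}{\partial Z}=H^{-1},\qquad w(\tilde\eta_i)\frac{\partial\tilde\eta_i}{\partial U_i}=\mathbf 1\{i\in A\}\,x_i^\top H^{-1}x_i\ge0,
\end{equation}
where $A$ and $H$, and $G$ below, are evaluated at $\tilde\beta$. Gaussian integration by parts gives $\E\,Z^\top\tilde\beta=\E\tr H^{-1}$.

Now fix $i$ and condition on all variables except $U_i$. For almost all their values, $\tilde\eta_i$ is a nondecreasing Lipschitz function of $U_i$ by (\ref{eq:derivatives}). Let $a\le b$ be its limits at $0$ and $1$. Then
\[
\psi(\tilde\eta_i)-\ell(U_i,\tilde\eta_i)\le\psi(a)-\ell(U_i,a)+\int_a^b\big(\sigma(t)-g(U_i,t)\big)_+dt .
\]
The numbers $a$ and $b$ do not depend on $U_i$. By Lemma \ref{lem:g}(b), the conditional mean of the right side is therefore at most
\[
\int_a^bw(t)\,dt=\int_0^1w(\tilde\eta_i)\frac{\partial\tilde\eta_i}{\partial U_i}\,dU_i .
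\]
Using (\ref{eq:derivatives}) and summing over $i$, the right side of (\ref{eq:optimism}) is at most
\[
\E\Big[\tr H^{-1}+\sum_{i\in A}x_i^\top H^{-1}x_i\Big]=\E\tr(H^{-1}G)\le2d. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
By Lemma \ref{lem:k}, Jensen's inequality and Lemma \ref{lem:loss},
\[
\int e^{-L(\beta)}j(\beta)\,d\beta\ge(\sqrt2/3)^d\,\E e^{-L(\tilde\beta)}\ge(\sqrt2/3)^d\,e^{-2d}\,e^{-\min L}.
\]
Multiplying by $(2\pi)^{-d/2}$ we obtain, for all $y\in[0,1]^n$ and all offsets,
\begin{equation}\label{eq:marginal}
\int p_\beta(y)j(\beta)\varphi(\beta)\,d\beta\ge(3e^2\sqrt\pi)^{-d}\max_\beta p_\beta(y)e^{-\|\beta\|^2/2}.
\end{equation}
With $o=0$ this proves the proposition for all $\alpha>0$, also for fractional labels.

It remains to treat $\alpha=0$, where $X$ has rank $d$. Fix $\beta_0\in\R^d$ and first take $y\in(0,1)^n$. Since $\psi(t)-y_it\ge\min\{y_i,1-y_i\}|t|$, the function $\beta\mapsto p_\beta(y)$ is integrable. Also, $j_\alpha$ is bounded uniformly in $\beta$ and $\alpha\le1$. Letting $\alpha\downarrow0$, dominated convergence gives
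\[
M_0(y)\ge(3e^2\sqrt\pi)^{-d}\,p_{\beta_0}(y).
\]
Both sides are continuous in $y\in[0,1]^n$, because $p_\beta(y)\le1$ and $j_0$ is integrable by (\ref{eq:dowty}). So the inequality holds for binary $y$, and we take the supremum over $\beta_0$.
\end{proof}

\section{The volume bounds the regret from below (Proposition \ref{prop:lower})}\label{app:lower}\noindent
In this appendix the labels are binary and there is no offset.

\begin{lemma}[An estimator with a symmetric score]\label{lem:symmetric}
There are probability densities $k(\cdot\mid y)$ on $\R^d$, one for each $y\in\{0,1\}^n$, such that for all $\beta$
\[
\sum_yp_\beta(y)\,k(\beta\mid y)\ge8^{-d}\,\varphi(\beta)\,\frac{j(3\beta)^2}{j(\beta)} .
\]
\end{lemma}
\begin{proof}
Let $\varepsilon_1,\ldots,\varepsilon_n$ be standard exponential variables, independent of each other and of $Z$. Put $s_i=2y_i-1$ and
\[
T_i(t)=s_i\big(\varepsilon_i-\psi(s_it)\big)_+ .
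\]
The function $-T_i$ is nondecreasing and Lipschitz, with one kink. Its derivative is $\sigma(s_it)\ge w(t)$ where $T_i(t)\neq0$, and zero on the other side of the kink. Let $k(\cdot\mid y)$ be the density, as given by Lemma \ref{lem:density}, of the solution of
\[
\beta-\sum_ix_iT_i(x_i^\top\beta)=Z .
\]
Fix $\beta$, and write $T_i=T_i(\eta_i)$, $w_i=w(\eta_i)$ and $A=\{i:T_i\ne0\}$. Define
\[
a=\det\Big(I+\sum_{i\in A}w_ix_ix_i^\top\Big)^{1/2},\qquad b=\det\Big(I+2\sum_{i\in A}x_ix_i^\top\Big)^{1/2}.
\]
If we now draw $y$ from $p_\beta$, independently of the $\varepsilon_i$, then Lemma \ref{lem:density} gives
\begin{equation}\label{eq:kac}
\sum_yp_\beta(y)k(\beta\mid y)\ge\E\big[a^2\,\varphi(\beta-X^\top T)\big].
\end{equation}

The $T_i$ are independent. Since $e^{-\psi(t)}=\sigma(-t)$, we have for $v\ge0$
\begin{align*}
\mathbb P(T_i>v)&=\sigma(\eta_i)\,e^{-\psi(\eta_i)-v}=w_ie^{-v},\\
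\mathbb P(T_i<-v)&=\sigma(-\eta_i)\,e^{-\psi(-\eta_i)-v}=w_ie^{-v}.
\end{align*}
So the indices belong to $A$ independently with probabilities $2w_i$, and given $A$ the $T_i$ with $i\in A$ are independent standard Laplace variables.

A standard Laplace variable is a mixture of $N(0,2\xi)$ distributions with $\xi$ standard exponential, as its characteristic function is $1/(1+t^2)=\E e^{-\xi t^2}$. Given $A$ and the mixing variables $\xi_i$, the mean of $\varphi(\beta-X^\top T)$ is thus the $N(0,\Sigma)$ density at $\beta$, where $\Sigma=I+2\sum_{i\in A}\xi_ix_ix_i^\top$. As $\Sigma\succeq I$, this density is at least $\varphi(\beta)(\det\Sigma)^{-1/2}$. By Lemma \ref{lem:det}, $\E[\det\Sigma\mid A]=b^2$, and so Jensen's inequality yields
\[
\E\big[\varphi(\beta-X^\top T)\mid A\big]\ge\varphi(\beta)/b .
\]
By the Cauchy--Schwarz inequality, the right side of (\ref{eq:kac}) is therefore at least
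\[
\varphi(\beta)\,\E[a^2/b]\ge\varphi(\beta)\,(\E a)^2/\E b .
\]

It remains to bound the two expectations with Lemma \ref{lem:det}. The upper bound in that lemma gives $\E b\le\det(I+4F(\beta))^{1/2}\le2^dj(\beta)$. For $\E a$ we note that $\cosh^3u\le\cosh3u$, so that $4w(t)^3\ge w(3t)/4$. The lower bound in the lemma then gives
\[
\E a\ge\det\Big(I+\sum_i4w_i^3x_ix_i^\top\Big)^{1/2}\ge\det\big(I+\tfrac14F(3\beta)\big)^{1/2}\ge2^{-d}j(3\beta).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Let $\omega:\R^d\to[0,1]$ be measurable. For each $y$, the supremum of $\omega(\beta)p_\beta(y)$ is at least its average under $k(\cdot\mid y)$. Summing over $y$ and using Lemma \ref{lem:symmetric},
\begin{equation}\label{eq:weighted}
\sum_y\sup_\beta\omega(\beta)p_\beta(y)\ge8^{-d}\int\omega(\beta)\varphi(\beta)\frac{j(3\beta)^2}{j(\beta)}\,d\beta .
\end{equation}
Take $\omega(\beta)=e^{-\|\beta\|^2/2}$, so that the left side is $S_1$. We multiply by $V_1=\int j\varphi$ and apply the Cauchy--Schwarz inequality. Since $\omega(\beta)^{1/2}\varphi(\beta)\ge\varphi(3\beta)$, this gives
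\[
S_1V_1\ge8^{-d}\Big(\int\varphi(3\beta)\,j(3\beta)\,d\beta\Big)^2=8^{-d}\,9^{-d}\,V_1^2 .
\]
This proves the proposition for $\alpha>0$. For $\alpha=0$ we use that $S_0\ge S_\alpha\ge72^{-d}V_\alpha$ for every $\alpha>0$, and that $\liminf_{\alpha\downarrow0}V_\alpha\ge V_0$ by Fatou's lemma.
\end{proof}

\section{Effective dimension and bounded coefficients (Section \ref{sec:high})}\label{app:high}

\begin{proof}[Proof of Theorem \ref{thm:df}]
Take $\alpha=1$. Let $r$ be the number of eigenvalues $\lambda_k>1$, and let $\tau$ be the sum of the others. Then $r+\tau\le2\df(1)$. After a rotation we can write $X=(X_1,X_2)$ and $\beta=(\beta_1,\beta_2)$, where $X_1$ has $r$ columns, $X_2^\top X_2\preceq I$ and $\tr X_2^\top X_2=\tau$. An empty block contributes a factor $1$ below. Put
\[
D(\eta)=\det\big(I_r+X_1^\top W(\eta)X_1\big)^{1/2}.
\]
The Schur complement of the first block of $I+F(\beta)$ lies between $I$ and $I+\frac14X_2^\top X_2$. Hence
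\begin{equation}\label{eq:schur}
D(X\beta)\le j(\beta)\le e^{\tau/8}D(X\beta).
\end{equation}

We start with the upper bound. Fix $y$, let $(\hat\beta_1,\hat\beta_2)$ attain $\hat p_1(y)$, and put $f(\beta_2)=-\log p_{(\hat\beta_1,\beta_2)}(y)$. For each $\beta_2$ we apply (\ref{eq:marginal}) to the design $X_1$ with offset $X_2\beta_2$. Together with (\ref{eq:schur}) this gives
\[
M_1(y)\ge e^{-3.7r}\,e^{-\|\hat\beta_1\|^2/2}\,\E e^{-f(Z_2)},\qquad Z_2\sim N(0,I_{d-r}).
\]
The Hessian of $f$ is at most $\frac14X_2^\top X_2$, so $\E f(\hat\beta_2+Z_2)\le f(\hat\beta_2)+\tau/8$. A shift of the Gaussian variable and Jensen's inequality give
\begin{align*}
\E e^{-f(Z_2)}&=\E\exp\big(-f(\hat\beta_2+Z_2)-\hat\beta_2^\top Z_2-\tfrac12\|\hat\beta_2\|^2\big)\\
&\ge\exp\big(-f(\hat\beta_2)-\tfrac12\|\hat\beta_2\|^2-\tau/8\big).
\end{align*}
Thus $M_1(y)\ge e^{-3.7r-\tau/8}\,\hat p_1(y)$, and $3.7r+\tau/8\le7.4\df(1)$.

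For the lower bound, restricting to $\beta_2=0$ and applying Proposition \ref{prop:lower} gives $S_1(X)\ge S_1(X_1)\ge72^{-r}V_1(X_1)$. So we need to compare the two volumes. We have
\[
\frac{\partial\log D}{\partial\eta_i}=\tfrac12h_i\big(1-2\sigma(\eta_i)\big),
\]
where the $h_i$ are the diagonal entries of $W^{1/2}X_1(I_r+X_1^\top WX_1)^{-1}X_1^\top W^{1/2}$. They lie in $[0,1]$ and sum to at most $r$. Hence $\log D$ is Lipschitz with constant $\sqrt r/2$, and
\[
D(X\beta)\le D(X_1\beta_1)\exp\big(r/4+\|X_2\beta_2\|^2/4\big).
\]
Moreover, $\E\exp(\|X_2Z_2\|^2/4)=\prod_{\lambda_k\le1}(1-\lambda_k/2)^{-1/2}\le e^{\tau/2}$. Integrating (\ref{eq:schur}) against $\varphi$ now gives $V_1(X)\le e^{r/4+5\tau/8}V_1(X_1)$. We conclude that
\[
\log S_1(X)\ge\log V_1(X)-4.55\,r-\tfrac58\tau\ge\log V_1(X)-9.1\df(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ball}]
After rescaling we have $\alpha=1$, and the coefficients lie in the ball $\mathbb B$ of radius $\rho=\sqrt d$. For $\beta\in\mathbb B$ we have $p_\beta(y)\le e^{d/2}\hat p_1(y)$. So $R^\rho(q_1)\le R_1(q_1)+d/2$, and the upper bound follows from Theorem \ref{thm:main}.

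For the lower bound, let $\omega$ in (\ref{eq:weighted}) be the indicator of $\mathbb B$. On $\mathbb B$ we have $\varphi\ge(2\pi e)^{-d/2}$, and $\int_{\mathbb B}j(3\beta)\,d\beta\ge3^{-d}\int_{\mathbb B}j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ball}
S^\rho\ge72^{-d}\,(2\pi e)^{-d/2}\int_{\mathbb B}j .
\end{equation}
Since $w(t)$ decreases in $|t|$, the function $j$ is nonincreasing along every ray from the origin. Its average over any centred sphere outside $\mathbb B$ is therefore at most its average over $\mathbb B$. Splitting the integral at the boundary of $\mathbb B$, we get
\[
V_1=\int j\varphi\le\Big((2\pi)^{-d/2}+\frac1{\operatorname{vol}(\mathbb B)}\Big)\int_{\mathbb B}j\le2.3\,(2\pi)^{-d/2}\int_{\mathbb B}j .
\]
In the last step we used that $(2\pi)^{d/2}/\operatorname{vol}(\mathbb B)=(d/2)!\,/(d/2)^{d/2}$, which equals $\sqrt{\pi/2}<1.3$ for $d=1$ and is at most $1$ for $d\ge2$. With (\ref{eq:ball}) this gives
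\[
\log S^\rho\ge\log V_1-d\big(\log72+\tfrac12\big)-\log2.3\ge\log V_1-5.7\,d.\qedhere
\]
\end{proof}

\end{document}
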